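# Strict Complementarity and Finite Duality Gaps over Nice Cones with Nice Duals

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Cone Optimization, Duality Gap, Strict Complementarity, Semidefinite Programming, Nice Cones, Perfect Cones.

**AMS subject classifications:** 90C46, 90C22, 90C25, 52A20

## Abstract

Tunçel and Wolkowicz showed that if a homogeneous pair of semidefinite programs misses strict complementarity by exactly one in rank, then some right-hand side and objective produce a finite positive duality gap. They left larger deficiencies open.

We settle this problem and extend the result to every closed convex cone $K$ for which both $K$ and $K^*$ are nice. For such a cone, strict complementarity of the homogeneous pair fails if and only if there are data with a finite positive gap for which every feasible point is optimal. With strictness required on both sides, no other closed convex cone satisfies this equivalence for all constraint maps. For perfect cones, which include the semidefinite cone and all symmetric cones, failure of strictness also yields data for which one nonzero point $z$ solves both problems. The gap is then exactly $\|z\|^2$. A four-dimensional example shows that self-duality alone does not guarantee a finite gap.

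Still assuming that $K$ and $K^*$ are nice, we also characterize all constraint maps that admit a finite positive gap, whether or not strict complementarity holds.

## 1 Introduction

Let $K$ be a closed convex cone in a finite dimensional inner-product space $\mathcal V$, and let $\mathcal A:\mathcal V\to\mathbb R^m$ be linear. Our subject is the primal-dual pair

$$v_P:=\sup_y\{\langle b,y\rangle : c-\mathcal A^*y\in K\},\tag{P}$$

$$v_D:=\inf_x\{\langle c,x\rangle : \mathcal Ax=b,\ x\in K^*\}.\tag{D}$$

We fix $K$ and $\mathcal A$ and ask whether some data $(b,c)$ give a *finite positive gap*, $-\infty<v_P<v_D<\infty$. The answer depends on $\mathcal A$ only through its null space $\mathcal L$.

The solution sets of the homogeneous pair, where $b=0$ and $c=0$, generate the orthogonal faces

$$f_P^0:=\operatorname{face}(\mathcal L^\perp\cap K),\qquad f_D^0:=\operatorname{face}(\mathcal L\cap K^*).$$

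Following [16], the pair $(f_P^0,f_D^0)$ is called the *complementarity partition*. It is *strict* if one of the two faces is the conjugate of the other. We prove that a partition that is not strict produces a finite positive gap whenever $K$ and $K^*$ are both nice.

### 1.1 Background and Motivation

For polyhedral cones the partition is always strict [6], and finite positive gaps do not occur. Tunçel and Wolkowicz [16, 17] found that the failures of these two properties are linked. For $K=K^*$, let

$$G:=(f_P^0)^c\cap(f_D^0)^c,\tag{1.1}$$

where the superscript $c$ denotes the conjugate face. Their main result on this link [16, Theorem 4.14] concerns a self-dual proper cone and a non-strict partition with $\dim G=1$. It asserts that a finite positive gap occurs for $c=z$, $b=\mathcal Az$, with some $z\in\operatorname{relint}G$. The case $\dim G>1$ is posed as an open problem in [16, Remark 4.15]. For semidefinite programming, SDP, the result appears as [17, Theorem 5.7]; see the account in [11, Section 1]. We strengthen it in four ways.

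1. We drop both $\dim G=1$ and self-duality, and assume instead that $K$ and $K^*$ are nice. The implication becomes an equivalence: the partition is not strict exactly when there is a finite positive gap with all feasible points optimal. One direction of this equivalence is [16, Corollary 4.11], and the other is new. With two-sided strictness, the assumption on the cone is also necessary (Theorem 3.2).
2. For perfect cones, and in particular for SDP, a non-strict partition gives a nonzero $z\in G$ that solves both problems with $c=z$, $b=\mathcal Az$. There is no restriction on $\dim G$. By [16, Example 4.16], data in $\operatorname{relint}G$ need not give a gap. We determine exactly when some of them do (Theorem 3.5).
3. For $K$ and $K^*$ nice, we weaken non-strictness to a condition that is necessary and sufficient for a finite positive gap. If such a gap exists, then one exists with both optimal values attained (Theorem 4.4).
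4. We show that some hypothesis beyond self-duality is needed. Example 3.3 is a counterexample to [16, Theorem 4.14] as stated for general self-dual cones. It does not affect the SDP statement.

The closest later work is due to Pataki. He characterizes the semidefinite systems for which strong duality fails for some objective [10], without separating gaps from nonattainment. He also characterizes positive gaps in SDPs with two variables [11], and gives a normal form for SDPs that lack strict complementarity [12]. Universal duality [14] asks for equal optimal values for all data, including infeasible data. Cones that admit no finite positive gap for any $\mathcal A$ are studied in [15, 18, 8].

Our tools are the facial reduction step of Borwein and Wolkowicz [2] and the minimal subspace representations of [16].

### 1.2 Outline

Section 2 sets up the gap function, collects facts on faces, and introduces coupled pairs of faces. Section 3 treats partitions that are not strict and contains the main results, Theorems 3.2 and 3.5. Section 4 characterizes finite positive gaps. Section 5 concludes.

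## 2 Notation and Preliminary Results

Throughout, $K$ is a closed convex cone, not necessarily pointed or full dimensional. Faces are nonempty, and $\operatorname{face}S$ is the smallest face containing $S$. The dual cone $S^*$ and the complement $S^\perp$ are taken in $\mathcal V$. The conjugate of a face $F$ of $K$ is $F^c:=K^*\cap F^\perp$. For a face $H$ of $K^*$ it is $H^c:=K\cap H^\perp$. In the space $\mathbb S^n$ of symmetric matrices we use the trace inner product, with $E_{ii}:=e_ie_i^T$ and $E_{ij}:=e_ie_j^T+e_je_i^T$ for $i\ne j$.

We use the following standard facts without comment; see [13, Sections 6 and 18]. Here $F$ is a face of $K$.

- $K\cap\operatorname{span}F=F$, and any face of $K$ that meets $\operatorname{relint}F$ contains $F$.
- If $S\subseteq K$ is nonempty and convex, then $\operatorname{relint}S\subseteq\operatorname{relint}\operatorname{face}S$.
- If $y\in F^*$ vanishes at a point of $\operatorname{relint}F$, then $y\in F^\perp$.

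In particular,

$$(f_P^0)^c=K^*\cap(\mathcal L^\perp\cap K)^\perp\supseteq f_D^0,\qquad (f_D^0)^c=K\cap(\mathcal L\cap K^*)^\perp\supseteq f_P^0.\tag{2.1}$$

Each statement below has a symmetric version, obtained by exchanging $(K,\mathcal L^\perp)$ with $(K^*,\mathcal L)$.

### 2.1 Subspace Form and the Gap Function

For subspaces $\mathcal M,\mathcal N$ and points $s\in K$, $x\in K^*$, define

$$\varphi_{\mathcal M}(s,x):=\inf\{\langle s',x\rangle:s'\in(s+\mathcal M)\cap K\},$$

$$\psi_{\mathcal N}(s,x):=\inf\{\langle s,x'\rangle:x'\in(x+\mathcal N)\cap K^*\}.$$

Both values lie in $[0,\langle s,x\rangle]$. If $\mathcal M\perp\mathcal N$, then $\langle s'-s,x'-x\rangle=0$ for all such $s',x'$. Hence

$$\begin{aligned}\gamma_{\mathcal M,\mathcal N}(s,x)&:=\varphi_{\mathcal M}(s,x)+\psi_{\mathcal N}(s,x)-\langle s,x\rangle\\&\phantom{:}=\inf\{\langle s',x'\rangle:s'\in(s+\mathcal M)\cap K,\ x'\in(x+\mathcal N)\cap K^*\}\ \ge\ 0.\end{aligned}\tag{2.2}$$

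We identify a feasible point $y$ of (P) with its slack $c-\mathcal A^*y$. If $\tilde s$ and $\tilde x$ are feasible for (P) and (D), then the two feasible sets are $(\tilde s+\mathcal L^\perp)\cap K$ and $(\tilde x+\mathcal L)\cap K^*$. The problems amount to minimizing $\langle\cdot,\tilde x\rangle$ over the first set and $\langle\tilde s,\cdot\rangle$ over the second, and

$$v_D-v_P=\operatorname{gap}(\tilde s,\tilde x):=\gamma_{\mathcal L^\perp,\mathcal L}(\tilde s,\tilde x).$$

Every $(\tilde s,\tilde x)\in K\times K^*$ arises in this way, with $c=\tilde s$ and $b=\mathcal A\tilde x$. From now on, *data* means such a pair. We have $0\le\operatorname{gap}(\tilde s,\tilde x)\le\langle\tilde s,\tilde x\rangle$, with equality on the right exactly when $\tilde s$ and $\tilde x$ are both optimal.

### 2.2 Nice Cones and Perfect Cones

The cone $K$ is *nice* if $K^*+F^\perp$ is closed for every face $F$ of $K$. Equivalently,

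$$F^*=K^*+F^\perp\quad\text{for every face }F\text{ of }K.\tag{2.3}$$

Nice cones are facially exposed [9, Theorem 3], so their faces satisfy $F^{cc}=F$.

**Definition 2.1** *The cone $K$ is* doubly nice *if $K$ and $K^*$ are both nice. It is* perfect *[1] if $K=K^*$ and $F^*\cap\operatorname{span}F=F$ for every face $F$ of $K$.*

Polyhedral cones, $p$-cones and homogeneous cones are doubly nice, since each of these classes consists of nice cones and is closed under duality; see [3] and [16, Section 2.2.3]. Direct products of doubly nice cones are doubly nice.

A perfect cone is doubly nice, because its faces satisfy $F^*=F+F^\perp$. The cone $\mathbb S^n_+$ is perfect, since each face is an isometric copy of some $\mathbb S^k_+$. More generally, symmetric cones are perfect, since each face is the cone of squares of a Euclidean Jordan subalgebra [5].

For a doubly nice cone, the equalities $(f_P^0)^c=f_D^0$ and $(f_D^0)^c=f_P^0$ are equivalent, so a strict partition satisfies both.

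The next lemma is the basic step of facial reduction [2].

**Lemma 2.2** *Let $F$ be a face of $K$, let $s\in F$, and let $\mathcal M$ be a subspace with $(s+\mathcal M)\cap\operatorname{relint}F=\emptyset$. Then there is $y\in F^*\cap\mathcal M^\perp\cap s^\perp$ with $y\notin F^\perp$. If $K$ is nice and $\mathcal M\subseteq\operatorname{span}F$, then $y$ can be chosen in $K^*$.*

**Proof.** By [13, Theorem 11.3], some $y$ properly separates the two sets, with $\sup_{s+\mathcal M}\langle y,\cdot\rangle\le\inf_F\langle y,\cdot\rangle$. This forces $y\in\mathcal M^\perp\cap F^*$ and $\langle y,s\rangle=0$. The separation is proper, so $y\notin F^\perp$. If $K$ is nice, then by (2.3) some element of $K^*$ agrees with $y$ as a functional on $\operatorname{span}F$. This gives the last claim. ■

The following is a form of the strong duality theorem for minimal subspace representations [16, Corollary 3.5].

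**Lemma 2.3** *Let $K$ be nice, $F$ a face of $K$, and $\mathcal M$ a subspace of $\operatorname{span}F$. Then, for $s\in\operatorname{relint}F$ and $x\in K^*$,*

$$\varphi_{\mathcal M}(s,x)+\psi_{\mathcal M^\perp}(s,x)=\langle s,x\rangle.$$

**Proof.** The inequality $\ge$ is (2.2). The set $(s+\mathcal M)\cap K=(s+\mathcal M)\cap F$ contains the point $s\in\operatorname{relint}F$. Fenchel duality [13, Theorem 31.1] therefore gives $u\in(x+\mathcal M^\perp)\cap F^*$ with $\varphi_{\mathcal M}(s,x)=\langle s,x-u\rangle$.

Write $u=x'+w$ with $x'\in K^*$ and $w\in F^\perp\subseteq\mathcal M^\perp\cap s^\perp$. Then $x'\in(x+\mathcal M^\perp)\cap K^*$ and $\langle s,x'\rangle=\langle s,u\rangle$. This proves $\le$. ■

### 2.3 Minimal Faces and Coupled Pairs

**Definition 2.4** *Given a subspace $\mathcal M$, a face $F$ of $K$ is* $\mathcal M$-saturated *if $(F+\mathcal M)\cap K\subseteq F$. Saturated faces of $K^*$ are defined in the same way. A* primal face *is an $\mathcal L^\perp$-saturated face of $K$. A* dual face *is an $\mathcal L$-saturated face of $K^*$.*

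If $F$ is $\mathcal M$-saturated and $s\in F$, then

$$(s+\mathcal M)\cap K=\big(s+(\mathcal M\cap\operatorname{span}F)\big)\cap K.\tag{2.4}$$

Primal faces are exactly the minimal faces of feasible instances of (P). This restates the known correspondence between minimal faces and faces of a linear image of the cone; see [4, Section 4.4].

**Lemma 2.5** *The primal faces are the faces $f_P(s):=\operatorname{face}((s+\mathcal L^\perp)\cap K)$ with $s\in K$. The smallest one is $f_P^0=f_P(0)$.*

**Proof.** Let $F=f_P(s)$, and choose $\hat s\in(s+\mathcal L^\perp)\cap\operatorname{relint}F$. Suppose $f\in F$, $\ell\in\mathcal L^\perp$ and $f+\ell\in K$. For small $\epsilon>0$ we have $\hat s-\epsilon f\in F$. So the point

$$\hat s+\epsilon\ell=(\hat s-\epsilon f)+\epsilon(f+\ell)$$

lies in $(s+\mathcal L^\perp)\cap K\subseteq F$. Since $F$ is a face, $f+\ell\in F$.

Conversely, a primal face $F$ equals $f_P(s)$ for any $s\in\operatorname{relint}F$. It contains $\mathcal L^\perp\cap K$ because $0\in F$. ■

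By a *pair* $(F,H)$ we mean a primal face $F$ and a dual face $H$. To each pair we attach four subspaces:

$$\begin{aligned}\mathcal M&:=\mathcal L^\perp\cap\operatorname{span}F,&\qquad\mathcal S&:=\mathcal N^\perp\cap\operatorname{span}F,\\ \mathcal N&:=\mathcal L\cap\operatorname{span}H,&\mathcal X&:=\mathcal M^\perp\cap\operatorname{span}H.\end{aligned}\tag{2.5}$$

The subspaces $\mathcal M$ and $\mathcal N$ are the minimal subspace representations of [16]. By (2.4), $\operatorname{gap}=\gamma_{\mathcal M,\mathcal N}$ on $F\times H$. Although $\mathcal M\perp\mathcal N$, the larger subspaces $\mathcal S\supseteq\mathcal M$ and $\mathcal X\supseteq\mathcal N$ need not be orthogonal.

**Definition 2.6** *The pair $(F,H)$ is* coupled *if $\mathcal S$ and $\mathcal X$ are not orthogonal.*

Writing out the inclusion $\mathcal S\subseteq\mathcal X^\perp$, we see that the pair is not coupled if and only if

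$$(\mathcal L^\perp+H^\perp)\cap\operatorname{span}F\ \subseteq\ (\mathcal L^\perp\cap\operatorname{span}F)+H^\perp.\tag{2.6}$$

**Lemma 2.7** *Let $K$ be doubly nice, and let $(F,H)$ be a pair that is not coupled. Suppose that $F$ is $\mathcal N^\perp$-saturated and $H$ is $\mathcal M^\perp$-saturated. Then $\operatorname{gap}(s,x)=0$ for all $s\in\operatorname{relint}F$ and $x\in\operatorname{relint}H$.*

**Proof.** Evaluate all functions at $(s,x)$. By (2.4), $\varphi_{\mathcal N^\perp}=\varphi_{\mathcal S}$ and $\psi_{\mathcal M^\perp}=\psi_{\mathcal X}$. Lemma 2.3 and its symmetric version give

$$\varphi_{\mathcal M}+\psi_{\mathcal X}=\langle s,x\rangle,\qquad\varphi_{\mathcal S}+\psi_{\mathcal N}=\langle s,x\rangle.$$

Since $\mathcal S\perp\mathcal X$, the sum of these equations reads $\gamma_{\mathcal M,\mathcal N}+\gamma_{\mathcal S,\mathcal X}=0$. Both terms are nonnegative by (2.2), so both vanish. ■

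## 3 Positive Gaps from Failure of Strict Complementarity

### 3.1 A Theorem of the Alternative

We construct the data in two steps. First we choose $\tilde s$ in the relative interior of a cone of objectives that are constant on the relevant dual feasible sets. This choice confines the primal feasible set to the face generated by $\tilde s$. One facial reduction step inside that face then supplies $\tilde x$.

**Proposition 3.1** *Let $K$ be doubly nice, and suppose that the complementarity partition is not strict. Put $H:=(f_P^0)^c$. Then $H$ is a dual face, and there is a primal face $F$ with*

$$H^c=f_P^0\subseteq F\subseteq(f_D^0)^c$$

*for which the following hold, in the notation of (2.5).*

1. *There are $\tilde s\in F\cap\mathcal N^\perp$ and $\tilde x\in H\cap\mathcal M^\perp$ with $\langle\tilde s,\tilde x\rangle>0$. In particular, $(F,H)$ is coupled.*
2. *For these data, every feasible point of either problem is optimal, and $\operatorname{gap}(\tilde s,\tilde x)=\langle\tilde s,\tilde x\rangle$.*

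**Proof.** By (2.1), $H$ is $\mathcal L$-saturated. Also $H^c=f_P^0$, since $K$ is facially exposed. Let $\mathcal N=\mathcal L\cap\operatorname{span}H$.

The partition is not strict, so $f_D^0\subsetneq H$. Hence $\mathcal N\cap\operatorname{relint}H=\emptyset$. Apply Lemma 2.2 to the nice cone $K^*$, the face $H$, the subspace $\mathcal N$ and the point $0$. It shows that $K\cap\mathcal N^\perp$ contains a point outside $H^\perp$, and thus outside $f_P^0$. Define

$$F:=\operatorname{face}(K\cap\mathcal N^\perp),\qquad\text{and choose }\ \tilde s\in\operatorname{relint}(K\cap\mathcal N^\perp)\subseteq\operatorname{relint}F.$$

From $\mathcal L\cap K^*\subseteq\mathcal N\subseteq\mathcal L$ and (2.1) we now get $f_P^0\subsetneq F\subseteq(f_D^0)^c$. Moreover,

$$(\tilde s+\mathcal L^\perp)\cap K\subseteq\mathcal N^\perp\cap K\subseteq F.$$

So $F=f_P(\tilde s)$, and $F$ is a primal face.

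Let $\mathcal M=\mathcal L^\perp\cap\operatorname{span}F$. Since $f_P^0\subsetneq F$, we have $\mathcal M\cap\operatorname{relint}F=\emptyset$. Lemma 2.2, now applied to $K$, gives $\tilde x\in K^*\cap\mathcal M^\perp$ with $\tilde x\notin F^\perp$. As $\tilde s\in\operatorname{relint}F$, we get $\langle\tilde s,\tilde x\rangle>0$. As $\mathcal M\supseteq\mathcal L^\perp\cap K$, (2.1) gives $\tilde x\in H$. This proves part 1.

By (2.4), the two feasible sets lie in $\tilde s+\mathcal M$ and $\tilde x+\mathcal N$. Since $\tilde x\perp\mathcal M$ and $\tilde s\perp\mathcal N$, both objectives are constant on them. This proves part 2. ■

We can now state the main theorem. Its "only if" part complements the characterizations of nice cones in [9, Theorem 2] and [7].

**Theorem 3.2** *Let $K$ be a closed convex cone. For a subspace $\mathcal L$, consider the statements:*

- **(I)** *$(f_P^0)^c=f_D^0$ and $(f_D^0)^c=f_P^0$.*
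- **(II)** *There are data $(\tilde s,\tilde x)\in K\times K^*$ with $\operatorname{gap}(\tilde s,\tilde x)>0$ for which every feasible point of either problem is optimal.*

*Then exactly one of* (I) *and* (II) *holds for every subspace $\mathcal L$ if and only if $K$ is doubly nice. For any $K$, data as in* (II) *satisfy $\tilde s\in(f_D^0)^c$ and $\tilde x\in(f_P^0)^c$.*

**Proof.** Let $(\tilde s,\tilde x)$ be as in (II). The objective $\langle\cdot,\tilde x\rangle$ is constant on the set $\tilde s+(\mathcal L^\perp\cap K)$ of feasible points. So $\tilde x\in(f_P^0)^c$ by (2.1), and symmetrically $\tilde s\in(f_D^0)^c$. Either equality in (I) would then force $\langle\tilde s,\tilde x\rangle=0$. Thus *each equality in* (I) *by itself excludes* (II). This is the argument of [16, Corollary 4.11].

If $K$ is doubly nice and (I) fails, then the partition is not strict. Proposition 3.1 gives (II).

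Conversely, assume that the alternative holds for every $\mathcal L$. By symmetry it suffices to prove that $K$ is nice. Let $F$ be a face of $K$.

First take $\mathcal L=F^\perp$. Then $f_P^0=F$ and $f_D^0=F^c$. The first equality in (I) holds, so (II) fails. Hence all of (I) holds, and $F^{cc}=F$.

Next suppose that there is $y\in F^*\setminus(K^*+F^\perp)$. Since $y\notin F^\perp$, it is positive on $\operatorname{relint}F$. Take

$$\mathcal L=F^\perp+\mathbb Ry,\qquad\mathcal L^\perp=y^\perp\cap\operatorname{span}F.$$

Then $f_P^0=F\cap y^\perp\ne F$.

Suppose $w+\tau y\in K^*$ with $w\in F^\perp$. Evaluation on $\operatorname{relint}F$ gives $\tau\ge0$, and $\tau>0$ would put $y$ in $K^*+F^\perp$. Hence $\mathcal L\cap K^*=F^c$, and so

$$(f_D^0)^c=F^{cc}=F\ne f_P^0.$$

Thus (I) fails, and there are data $(\tilde s,\tilde x)$ as in (II). They satisfy $\tilde s\in F$, $\tilde x\perp F\cap y^\perp$ and $\langle\tilde s,\tilde x\rangle>0$. It follows that $\langle y,\tilde s\rangle>0$.

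The primal feasible set is $\{s\in F:\langle y,s\rangle=\langle y,\tilde s\rangle\}$. It contains a positive multiple of each point of $\operatorname{relint}F$, so its affine hull is $\tilde s+\mathcal L^\perp$. The objective is constant on this set, so $\tilde x\in\mathcal L\cap K^*=F^c$. This contradicts $\langle\tilde s,\tilde x\rangle>0$. Therefore (2.3) holds. ■

Outside the doubly nice class, a non-strict partition need not produce any finite positive gap, even when $K=K^*$ and $\dim G=1$.

**Example 3.3** Let

$$K=\Big\{(p,q,r,t)\in\mathbb R^4:\ p,q,r\ge0,\ \ -\sqrt{2p\min\{q,r\}}\le t\le\sqrt{2p(q+r)}\Big\}.$$

*The cone is self-dual.* Take two points of $K$. Their inner product is clearly nonnegative if $tt'\ge0$. If $t>0>t'$, then

$$|tt'|\le2\sqrt{pp'(q+r)\min\{q',r'\}}\le pp'+(q+r)\min\{q',r'\}\le pp'+qq'+rr'.$$

So $K\subseteq K^*$.

Now let $(p,q,r,t)\in K^*$. Testing against $e_1,e_2,e_3\in K$ gives $p,q,r\ge0$. For $\theta>0$, the points $(\theta^2/2,1,0,\theta)$, $(\theta^2/2,0,1,\theta)$ and $(\theta^2/2,1,1,-\theta)$ lie in $K$. Testing against them gives

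$$-\Big(\frac{p\theta}2+\frac{\min\{q,r\}}\theta\Big)\le t\le\frac{p\theta}2+\frac{q+r}\theta.$$

Optimizing each bound over $\theta$ shows that $(p,q,r,t)\in K$. Hence $K=K^*$. In particular, $K$ is closed, convex, pointed and full dimensional.

*The partition is not strict.* Take

$$\mathcal L^\perp=\operatorname{span}\{e_1,\,e_4-e_2\},\qquad\mathcal L=\operatorname{span}\{e_3,\,e_2+e_4\}.$$

For points of $K$, $r=0$ implies $t\ge0$, and $p=0$ implies $t=0$. So $\mathcal L^\perp\cap K=\operatorname{cone}e_1$ and $\mathcal L\cap K=\operatorname{cone}e_3$. These rays are faces, exposed by $e_2+e_3$ and $e_1+e_2$ respectively. Therefore

$$(f_P^0)^c=\operatorname{cone}\{e_2,e_3\},\qquad(f_D^0)^c=K\cap\{r=0\},\qquad G=\operatorname{cone}e_2.$$

Neither equality in (I) holds, and $\dim G=1$.

*All data have zero gap.* Let $\tilde s,\tilde x\in K$.

- Suppose $\tilde s$ has $r>0$. Add a multiple of $e_4-e_2$ to make $q=1$, and then a large multiple of $e_1$. This gives a primal feasible point in $\operatorname{int}K$, so the gap is zero by Slater's theorem.
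- Suppose $\tilde x$ has $p>0$. Add a multiple of $e_2+e_4$ to make $q,t>0$, and then a large multiple of $e_3$. This gives a dual feasible point in $\operatorname{int}K$, and again the gap is zero.
- Otherwise $\tilde s=(p,q,0,t)$ with $t\ge0$, and $\tilde x=(0,q',r',0)$. Put $\beta=q+t$. If $\beta=0$, then $\langle\tilde s,\tilde x\rangle=0$. If $\beta>0$ and $0<\epsilon<\beta$, then $(p_\epsilon,\epsilon,0,\beta-\epsilon)$ is primal feasible for large $p_\epsilon$. Its inner product with $\tilde x$ is $\epsilon q'$, which tends to $0$ with $\epsilon$. ■

### 3.2 Perfect Cones and SDP

Over a perfect cone, one point can serve as both $\tilde s$ and $\tilde x$.

**Lemma 3.4** *Let $K$ be perfect, and let $(F,H)$ be a coupled pair with $H^c\subseteq F$. Then there is a nonzero $z\in F\cap H$ with $\operatorname{gap}(z,z)=\|z\|^2$. Moreover, $\operatorname{gap}(z+g,z+g)>0$ for all $g\in F\cap H$ of sufficiently small norm.*

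**Proof.** Let $\Phi:=F\cap H$, which is a face of $K$. Let $\Pi_F,\Pi_H,\Pi$ be the orthogonal projections onto the spans of $F,H,\Phi$.

Let $h\in H$. Then $\Pi_Fh\in F^*\cap\operatorname{span}F=F$. For $a\in H^c\subseteq F$ we have $\langle\Pi_Fh,a\rangle=\langle h,a\rangle=0$, so $\Pi_Fh\in H^{cc}=H$. Thus $\Pi_F(H)\subseteq\Phi$, and $\Pi_F=\Pi$ on $\operatorname{span}H$. Consequently,

$$\langle u,v\rangle=\langle u,\Pi_Fv\rangle=\langle\Pi u,\Pi v\rangle\qquad\text{for all }u\in\operatorname{span}F,\ v\in\operatorname{span}H.\tag{3.1}$$

In particular, $\Pi\mathcal M\perp\Pi\mathcal N$, $\Pi\mathcal S\perp\Pi\mathcal N$ and $\Pi\mathcal M\perp\Pi\mathcal X$.

If $\Pi\mathcal M+\Pi\mathcal N$ were all of $\operatorname{span}\Phi$, we would get $\Pi\mathcal S\subseteq\Pi\mathcal M$ and $\Pi\mathcal X\subseteq\Pi\mathcal N$. By (3.1), the pair would not be coupled. Hence there is a nonzero $w\in\operatorname{span}\Phi$ orthogonal to $\Pi\mathcal M+\Pi\mathcal N$, and therefore to $\mathcal M+\mathcal N$.

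The cone $\Phi$ is self-dual in its span. Moreau's decomposition thus gives $w=z-z^-$ with $z,z^-\in\Phi$ and $\langle z,z^-\rangle=0$. Replacing $w$ by $-w$ if necessary, we may assume $z\ne0$.

Let $g\in\Phi$ and $u=z+g$. Then $u-w=z^-+g\in K=K^*$. For the data $(u,u)$, any feasible point $v$ of either problem lies in $K$, and by (2.4) it lies in $u+\mathcal M$ or $u+\mathcal N$. So

$$\langle v,u\rangle\ge\langle v,w\rangle=\langle u,w\rangle.$$

By (2.2),

$$\operatorname{gap}(u,u)\ge2\langle u,w\rangle-\|u\|^2.$$

At $g=0$ the right side equals $\|z\|^2$, which is also an upper bound for $\operatorname{gap}(z,z)$. By continuity, the right side stays positive for small $g$. ■

The next theorem resolves the problem of [16, Remark 4.15] for perfect cones. When $\dim G=1$, every nonzero point of $G$ lies in $\operatorname{relint}G$. So part 1 contains the SDP theorem of Tunçel and Wolkowicz.

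**Theorem 3.5** *Let $K$ be perfect, for example $\mathbb S^n_+$ or any symmetric cone. Let $G$ be as in (1.1).*

1. *The complementarity partition is not strict if and only if there is a nonzero $z\in G$ that is optimal for both problems with the data $\tilde s=\tilde x=z$. For these data, $v_D-v_P=\|z\|^2$.*
2. *The following are equivalent:*
   - (a) *$\operatorname{gap}(z,z)>0$ for some $z\in\operatorname{relint}G$;*
   - (b) *$\operatorname{gap}(s,x)>0$ for some $s,x\in\operatorname{relint}G$;*
   - (c) *the pair $\big((f_D^0)^c,(f_P^0)^c\big)$ is coupled.*

**Proof.** *Part 1.* If the partition is strict, then $G=f_D^0\cap f_P^0=\{0\}$. If it is not, Proposition 3.1 gives a coupled pair with $H^c\subseteq F$ and $F\cap H\subseteq G$. Lemma 3.4 then gives a nonzero $z\in G$ with $\operatorname{gap}(z,z)=\langle z,z\rangle$. This equality says that $z$ is optimal for both problems.

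*Part 2.* Let $F=(f_D^0)^c$ and $H=(f_P^0)^c$. By (2.1) they form a pair. Also $F\cap H=G$ and $H^c=f_P^0\subseteq F$. To get (a) from (c), apply Lemma 3.4 with a small $g\in\operatorname{relint}G$. Clearly (a) implies (b).

Now suppose that (c) fails, and let $s,x\in\operatorname{relint}G$. Choose $p\in\operatorname{relint}(\mathcal L^\perp\cap K)$ and $d\in\operatorname{relint}(\mathcal L\cap K)$.

We claim that $s+p\in\operatorname{relint}F$. Otherwise a supporting hyperplane gives a nonzero $f\in F^*\cap\operatorname{span}F=F$ with $\langle f,s\rangle=\langle f,p\rangle=0$. The equality $\langle f,p\rangle=0$ gives $f\in H$, so $f\in G$. The equality $\langle f,s\rangle=0$ gives $f\in G^\perp$. Hence $f=0$, a contradiction. Symmetrically, $x+d\in\operatorname{relint}H$.

Since $\mathcal L\cap K\subseteq\mathcal N$, both $F$ and $\mathcal N^\perp$ are orthogonal to $\mathcal L\cap K$. By (2.1), $F$ is $\mathcal N^\perp$-saturated. Symmetrically, $H$ is $\mathcal M^\perp$-saturated. Lemma 2.7 gives

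$$\operatorname{gap}(s,x)=\operatorname{gap}(s+p,x+d)=0.$$

So (b) fails. ■

**Example 3.6** Both cases of part 2 occur among the instances of [16, Example 4.16]. There $K=\mathbb S^4_+$, and $G$ is the face of matrices supported on the indices $\{2,3\}$.

For $\mathcal L^\perp=\operatorname{span}\{E_{44},\,E_{24}+E_{33},\,E_{13}+E_{22}\}$, the pair in (c) has

$$\mathcal S=\operatorname{span}\{E_{24},E_{33},E_{34},E_{44}\},\qquad\mathcal X=\operatorname{span}\{E_{11},E_{12},E_{13},E_{22},E_{23}\}.$$

These are orthogonal, so no data in $\operatorname{relint}G$ give a gap. The construction in part 1 returns a multiple of $E_{33}$, a point already found in [16].

For $\mathcal L^\perp=\operatorname{span}\{E_{44},\,E_{22}-E_{33}+E_{24},\,E_{22}+E_{33}+E_{14}\}$, take $z=E_{22}+E_{33}\in\operatorname{relint}G$. A primal feasible $s$ has $s_{11}=0$, hence $s_{14}=0$ and $\langle s,z\rangle=2$. A dual feasible $x$ has $x_{44}=0$, hence $x_{14}=0$ and $\langle z,x\rangle=2$. So the gap is $2=\|z\|^2$. ■

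## 4 Characterization of Finite Positive Gaps

A strict partition does not rule out a finite positive gap [16, Example 4.9]. We now show that, over doubly nice cones, coupled pairs account for all such gaps.

### 4.1 Coupled Pairs Give Positive Gaps

**Lemma 4.1** *Let $\mathcal M\perp\mathcal N$ be any two orthogonal subspaces, and let $\sigma\in\mathcal N^\perp$, $\xi\in\mathcal M^\perp$. If $s,s+\sigma\in K$ and $x,x+\xi\in K^*$, then $\gamma=\gamma_{\mathcal M,\mathcal N}$ satisfies*

$$\gamma(s+\sigma,x+\xi)-\gamma(s+\sigma,x)-\gamma(s,x+\xi)+\gamma(s,x)=\langle\sigma,\xi\rangle.$$

*In particular, $\gamma(s,x)+\gamma(s+\sigma,x+\xi)\ge\langle\sigma,\xi\rangle$.*

**Proof.** Since $\xi\perp\mathcal M$, we have $\varphi_{\mathcal M}(u,x+\xi)-\varphi_{\mathcal M}(u,x)=\langle u,\xi\rangle$ for all $u\in K$. So the displayed mixed difference, applied to $\varphi_{\mathcal M}$, equals $\langle\sigma,\xi\rangle$. The same holds for $\psi_{\mathcal N}$ by symmetry, and for $\langle\cdot,\cdot\rangle$ by bilinearity. Both claims now follow from (2.2). ■

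**Proposition 4.2** *Let $K$ be a closed convex cone and $(F,H)$ a coupled pair.*

1. *Some data in $\operatorname{relint}F\times\operatorname{relint}H$ have a positive gap.*
2. *If $K$ is doubly nice and $H^c\subseteq F$, then some data $(s^*,x^*)\in F\times H$ satisfy $\operatorname{gap}(s^*,x^*)=\langle s^*,x^*\rangle>0$.*

**Proof.** *Part 1.* Put $\mathcal W:=H^\perp\cap\operatorname{span}F$ and

$$\mathcal M':=\mathcal M+\mathcal W\subseteq\operatorname{span}F,\qquad\mathcal N':=\mathcal N+(F^\perp\cap\operatorname{span}H)\subseteq\operatorname{span}H.$$

Then $\mathcal M'\perp\mathcal N'$, $\mathcal S\perp\mathcal N'$ and $\mathcal X\perp\mathcal M'$. Write $\gamma'=\gamma_{\mathcal M',\mathcal N'}$. On $F\times H$ we have $\operatorname{gap}=\gamma_{\mathcal M,\mathcal N}\ge\gamma'$.

Choose $\sigma\in\mathcal S$ and $\xi\in\mathcal X$ with $\langle\sigma,\xi\rangle>0$. Taking large multiples of relative interior points, we find $s_0,x_0$ with $s_0,s_0+\sigma\in\operatorname{relint}F$ and $x_0,x_0+\xi\in\operatorname{relint}H$. By Lemma 4.1, $\gamma'$ is positive at $(s_0,x_0)$ or at $(s_0+\sigma,x_0+\xi)$. Call this point $(s,x)$. It has a positive gap.

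*Part 2.* We show that the infimum $\varphi_{\mathcal M'}(s,x)$ is attained. Since $x\in\operatorname{relint}H$, an element of $H^*$ that is orthogonal to $x$ lies in $H^\perp$. So $\langle\cdot,x\rangle$ is positive at every nonzero point of the closed cone

$$C:=H^*\cap\mathcal W^\perp\cap\operatorname{span}F.$$

Its sublevel sets in $C$ are therefore compact.

Orthogonal projection onto $\mathcal W^\perp$ maps $(s+\mathcal M')\cap K$ into $(s+\mathcal M')\cap C$ and preserves $\langle\cdot,x\rangle$. Hence there is $v\in(s+\mathcal M')\cap C$ with $\langle v,x\rangle\le\varphi_{\mathcal M'}(s,x)$.

Since $K^*$ is nice, $v=s^*+w$ with $s^*\in K$ and $w\in H^\perp$. From $H^c\subseteq F$ we get $F^c\subseteq H^{cc}=H$. So $v$ and $w$ are both orthogonal to $F^c$, and $s^*\in F^{cc}=F$. It follows that $w\in\mathcal W$. Thus $s^*\in(s+\mathcal M')\cap K$ and $\langle s^*,x\rangle=\langle v,x\rangle$, so $s^*$ attains the infimum.

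Symmetrically, some $x^*\in(x+\mathcal N')\cap H$ attains $\psi_{\mathcal N'}(s,x)$. By (2.2),

$$0<\gamma'(s,x)=\langle s^*,x^*\rangle=\gamma'(s^*,x^*)\le\operatorname{gap}(s^*,x^*)\le\langle s^*,x^*\rangle.\qquad■$$

### 4.2 Zero Gaps in the Absence of Coupled Pairs

If no pair is coupled, then all certificates for dual facial reduction can be chosen in $\operatorname{span}f_P^0$. This yields the saturation hypotheses of Lemma 2.7.

**Lemma 4.3** *Let $K$ be doubly nice, and suppose that no pair is coupled. Then every dual face is $\big(\mathcal L+(f_P^0)^\perp\big)$-saturated, and every primal face is $\big(\mathcal L^\perp+(f_D^0)^\perp\big)$-saturated.*

**Proof.** By Proposition 3.1, the partition is strict. By symmetry it suffices to treat a dual face $H$. Put

$$\mathcal T:=\mathcal L+(f_P^0)^\perp,\qquad\text{so that}\qquad\mathcal T^\perp=\mathcal L^\perp\cap\operatorname{span}f_P^0.$$

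We use downward induction on $\dim H$. The claim is trivial for $H=K^*$. Otherwise, let $H'$ be a dual face of least dimension that strictly contains $H$. By induction, $H'$ is $\mathcal T$-saturated.

Take $h\in\operatorname{relint}H$. Since $(h+\mathcal L)\cap K^*\subseteq H$, the set $h+\mathcal L$ misses $\operatorname{relint}H'$. Lemma 2.2 gives $y\in(H')^*\cap\mathcal L^\perp\cap h^\perp$ with $y\notin(H')^\perp$. The face $H'\cap y^\perp$ is $\mathcal L$-saturated, contains $H$, and has smaller dimension than $H'$. By the choice of $H'$,

$$H=H'\cap y^\perp.$$

Since $K^*$ is nice, $y=k+w$ with $k\in K$ and $w\in(H')^\perp$. Both $y$ and $w$ are orthogonal to $\mathcal L\cap K^*$, because this set lies in $\mathcal L\cap H'$. So $k\in(f_D^0)^c=f_P^0$, and therefore

$$k=y-w\in\big(\mathcal L^\perp+(H')^\perp\big)\cap\operatorname{span}f_P^0.$$

The pair $(f_P^0,H')$ is not coupled. By (2.6), there is $y'\in\mathcal T^\perp$ with $k-y'\in(H')^\perp$. Then $y$ and $y'$ agree on $H'$, so $H=H'\cap(y')^\perp$.

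Finally, a point of $(H+\mathcal T)\cap K^*$ lies in $H'$ and is orthogonal to $y'$. Hence it lies in $H$. ■

**Theorem 4.4** *Let $K$ be doubly nice and let $\mathcal L$ be a subspace. The following are equivalent:*

- (a) *Some data have a finite positive gap.*
- (b) *Some data have a finite positive gap with both optimal values attained.*
- (c) *Some pair $(F,H)$ is coupled, that is, violates (2.6).*

*If $K$ is perfect, they are also equivalent to:*

- (d) *Some nonzero $z\in K$ satisfies $\operatorname{gap}(z,z)=\|z\|^2$.*

*These equivalent conditions hold whenever the complementarity partition is not strict.*

**Proof.** Each of (b) and (d) implies (a). The last sentence follows from Proposition 3.1.

Assume (c). We claim that some coupled pair satisfies $H^c\subseteq F$. If the partition is not strict, Proposition 3.1 supplies one. If it is strict, then by Lemma 2.5 every pair satisfies

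$$H^c\subseteq(f_D^0)^c=f_P^0\subseteq F.$$

Now Proposition 4.2 gives (b). If $K$ is perfect, Lemma 3.4 gives (d).

Assume that (c) fails, and let $(\tilde s,\tilde x)$ be any data. Let $F$ and $H$ be the minimal faces of the two feasible sets. They form a pair by Lemma 2.5. Choose feasible points $s\in\operatorname{relint}F$ and $x\in\operatorname{relint}H$. We have

$$\mathcal M^\perp=\mathcal L+F^\perp\subseteq\mathcal L+(f_P^0)^\perp,\qquad\mathcal N^\perp=\mathcal L^\perp+H^\perp\subseteq\mathcal L^\perp+(f_D^0)^\perp.$$

By Lemma 4.3, $H$ is $\mathcal M^\perp$-saturated and $F$ is $\mathcal N^\perp$-saturated. Lemma 2.7 gives $\operatorname{gap}(\tilde s,\tilde x)=\operatorname{gap}(s,x)=0$. So (a) fails. ■

**Corollary 4.5** *Let $K\ne\{0\}$ be perfect. For every subspace $\mathcal L$, the supremum of $\operatorname{gap}(s,x)$ over unit vectors $s,x\in K$ is attained, and it equals $0$ or $1$. It equals $1$ if the partition is not strict.*

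**Proof.** For unit vectors, $\operatorname{gap}(s,x)\le\langle s,x\rangle\le1$. The gap is positively homogeneous in each argument. The claim now follows from Theorem 4.4. ■

**Example 4.6** Let $K=\mathbb S^4_+$ and $\mathcal L^\perp=\operatorname{span}\{E_{33},E_{34},E_{44},E_{14}+E_{23}\}$. The faces $f_D^0$ and $f_P^0$ consist of all positive semidefinite matrices supported on $\{1,2\}$ and on $\{3,4\}$, respectively. So the partition is strict, and (II) fails.

Let $F$ be the face exposed by $E_{11}\in\mathcal L$, and let $H$ be the face exposed by $E_{44}\in\mathcal L^\perp$. They form a pair, with

$$\mathcal M=\operatorname{span}\{E_{33},E_{34},E_{44}\},\qquad\mathcal N=\operatorname{span}\{E_{11},E_{12},E_{13},E_{22}\}.$$

The pair is coupled, since $E_{23}\in\mathcal S\cap\mathcal X$. With $w=E_{23}$, the proof of Lemma 3.4 gives $z=\tfrac12(E_{22}+E_{23}+E_{33})$ and $\operatorname{gap}(z,z)=\|z\|^2=1$. ■

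## 5 Conclusion

When $K$ and $K^*$ are both nice, the homogeneous pair fails strict complementarity exactly when some data have a finite positive gap and constant objectives on both feasible sets. With two-sided strictness, this alternative characterizes such cones. Over perfect cones, a non-strict partition also gives a gap realized by a single point of $G$, whatever the dimension of $G$. This answers the question of Tunçel and Wolkowicz affirmatively for SDP and for all symmetric cones. Example 3.3 shows that the answer is negative for general self-dual cones.

Over doubly nice cones, coupled pairs determine exactly which constraint maps admit a finite positive gap. For arbitrary closed convex cones, we have shown only that a coupled pair is sufficient.

## References

[1] G.P. BARKER. Perfect cones. *Linear Algebra Appl.*, 22:211–221, 1978.

[2] J.M. BORWEIN and H. WOLKOWICZ. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83(2):495–530, 1981.

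[3] C.B. CHUA and L. TUNÇEL. Invariance and efficiency of convex representations. *Math. Program.*, 111:113–140, 2008.

[4] D. DRUSVYATSKIY and H. WOLKOWICZ. The many faces of degeneracy in conic optimization. *Found. Trends Optim.*, 3(2):77–170, 2017.

[5] L. FAYBUSOVICH. Jordan-algebraic approach to convexity theorems for quadratic mappings. *SIAM J. Optim.*, 17(2):558–576, 2006.

[6] A.J. GOLDMAN and A.W. TUCKER. Theory of linear programming. In *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press, 1956.

[7] M. LIU and G. PATAKI. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Math. Program.*, 167:435–480, 2018.

[8] B.F. LOURENÇO. A weak constraint qualification for conic programs and a problem on duality gap. arXiv:1504.05630, 2015.

[9] G. PATAKI. On the connection of facially exposed and nice cones. *J. Math. Anal. Appl.*, 400:211–221, 2013.

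[10] G. PATAKI. Bad semidefinite programs: they all look the same. *SIAM J. Optim.*, 27(1):146–172, 2017.

[11] G. PATAKI. On positive duality gaps in semidefinite programming. arXiv:1812.11796, 2018.

[12] G. PATAKI. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.

[13] R.T. ROCKAFELLAR. *Convex Analysis*. Princeton University Press, 1970.

[14] S.P. SCHURR, A.L. TITS, and D.P. O'LEARY. Universal duality in conic convex optimization. *Math. Program.*, 109:69–88, 2007.

[15] A. SHAPIRO and A. NEMIROVSKI. Duality of linear conic problems. Technical report, Georgia Institute of Technology, 2003.

[16] L. TUNÇEL and H. WOLKOWICZ. Strong duality and minimal representations for cone optimization. Research Report CORR 2008-07, University of Waterloo, version of September 15, 2008.

[17] L. TUNÇEL and H. WOLKOWICZ. Strong duality and minimal representations for cone optimization. *Comput. Optim. Appl.*, 53(2):619–648, 2012.

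[18] C. ZĂLINESCU. On duality gap in linear conic problems. *Optim. Lett.*, 6(3):393–402, 2012.
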